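# The largest limit set in the law of the iterated logarithm for bounded kernels in the Poisson domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the almost sure limit set of a kernel density estimator at a point where the density is continuous and positive. The kernel is bounded with bounded support, and the windows satisfy $(nb_n^d)^{-1}\log\log n\to a\in(0,\infty)$. Under an equicontinuity condition on the dilates of the kernel, the limit set is known to be the image of an entropy ball. We find how much it can grow without that condition. If the $L_1$ modulus of the kernel under dilations has Hölder index at least $\alpha$, then every limit point is obtained from the entropy ball by moving a mass of at most $a/\log(1/(1-\alpha))$. This is optimal when $b_{n+1}/b_n-1$ decays polynomially. The enlarged set is then the exact limit set for a generic kernel of the class, and for an explicit modification of any kernel of the class on a set of arbitrarily small measure.

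**Keywords:** Law of the iterated logarithm, local empirical process, density estimation, limit set, chaining.

**AMS subject classification:** 60F15, 62G07.

**1. Introduction.** We study the limit set in the law of the iterated logarithm (L.I.L.) for

$$V_n(K):=(nb_n^d)^{-1}\sum_{j=1}^nK(b_n^{-1}(x_0-X_j)),\tag{1.1}$$

where $\{X_j\}$ are i.i.d. random vectors in $\mathbb R^d$, $x_0\in\mathbb R^d$ and $b_n>0$. Two conditions are in force throughout:

(a.1) $(nb_n^d)^{-1}\log\log n\to a$, where $0<a<\infty$.

(a.2) Near $x_0$, $X_1$ has a density $f$ which is continuous at $x_0$, and $f_0:=f(x_0)>0$.

Condition (a.1) defines the Poisson domain. We fix a closed ball $B\subset\mathbb R^d$ centered at the origin and a nonempty compact subset $R$ of a Banach space. A *kernel* is a Borel function $K$ on $\mathbb R^d$ which maps $B$ into $R$ and vanishes off $B$. The main cases are $R\subset\mathbb R$ and, for the joint behavior of several estimators, $R\subset\mathbb R^p$. For $\varphi\ge0$ on $B$, let

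$$H(\varphi):=f_0\int_Bh(\varphi(x)/f_0)\,dx,\qquad h(x):=x\log x-x+1.$$

The L.I.L. in this domain goes back to Kiefer (1972) and Deheuvels and Mason (1990, 1991, 1995). Arcones (1997, Theorem 5.4 and Lemma 5.5) treated general kernels. For bounded $\mathbb R^p$-valued $K$, he shows that the limit set of $\{V_n(K)\}$ is a.s.

$$\Gamma_0(K):=\Big\{\int_BK\varphi\,dx:H(\varphi)\le a\Big\},\tag{1.2}$$

provided that

$$\lim_{\delta\to0}\limsup_{n\to\infty}E\Big[\sup_{1-\delta\le u\le1}\|V_n(K(u^{-1}\cdot))-V_n(K)\|\Big]=0.\tag{1.3}$$

This is his condition (c.5), which he checks under VC or bracketing hypotheses. Hypotheses of this kind are also used in the Gaussian domain (Einmahl and Mason, 1997; Mason, 2004). The uniform Poisson type law of Varron (2012) is applied to kernels of bounded variation. For the related role of the weights in the L.I.L. for weighted sums, see Stadtmüller (1984). We know of no earlier description of a limit set of (1.1), under (a.1), for a bounded kernel which violates (1.3).

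We replace (1.3) by smoothness in the mean. Let

$$\omega_K(\delta):=\sup_{|t|\le\delta}\int_{\mathbb R^d}\|K(e^tx)-K(x)\|\,dx.$$

For every kernel, $\omega_K(\delta)\to0$ as $\delta\to0$. The *index* of $K$ is the supremum of the $\alpha\in[0,1]$ such that $\omega_K(\delta)=O(\delta^\alpha)$. We write $\mathcal K_\alpha$ for the class of kernels of index at least $\alpha$, and we put

$$\kappa(\alpha):=\frac1{\log(1/(1-\alpha))},\qquad\kappa(0):=\infty,\qquad\kappa(1):=0.$$

For $0\le c\le\infty$, define

$$\Gamma_c(K):=\Big\{\int_BK(\varphi-\psi)\,dx+y\int_B\psi\,dx:\ H(\varphi)\le a,\ 0\le\psi\le\varphi,\ \int_B\psi\,dx\le c,\ y\in\overline{\rm co}\,R\Big\}.\tag{1.4}$$

Thus a mass of at most $c$ is removed from $\varphi$ and given arbitrary values in $R$. We prove that, with probability one,

$$\Gamma_0(K)\subset\text{limit set of }\{V_n(K)\}\subset\Gamma_{a\kappa(\alpha)}(K)\qquad\text{for each fixed }K\in\mathcal K_\alpha.\tag{1.5}$$

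Our main result is that the second inclusion is an equality for explicit kernels, and for a generic kernel in $\mathcal K_\alpha$, under the additional condition

(a.3) $b_{n+1}/b_n=1+O(n^{-\nu})$ for some $\nu>0$.

This condition holds, for example, if $b_n$ is non-increasing and $nb_n^d$ is non-decreasing. So, for bounded kernels, (1.3) can be replaced by the assumption that the index is one, but by no smaller lower bound on the index. We do not determine the limit set of every individual kernel.

The constant arises as follows. Suppose that the logarithm of the window is free to move in an interval of length $\delta$. By passing to a subinterval of length $\delta^{1/(1-\alpha)}$, we can place one more observation on a thin set where the kernel has a prescribed value. This can be done about $\kappa(\alpha)\log\log n$ times before the length falls to $n^{-\nu}$. Under (a.1), that is a positive fraction of the observations in the window.

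In Section 2, we bound the number of observations at which the functions of a finite class can differ from a given one. In Section 3, we prove (1.5). In Section 4, we construct the extremal kernels. We also show there that (1.3) is not necessary for the limit set (1.2), and that asymptotically equivalent windows can give different limit sets.

We write $Y_j:=x_0-X_j$ and $m_n:=nb_n^d$. Lebesgue measure is $\lambda$, and $C$ is a finite constant which may change from line to line. The sets $\Gamma_c(K)$ are compact. Indeed, the pairs $(\varphi,\psi)$ in (1.4) form a closed, convex, uniformly integrable subset of $L_1(B)^2$, which is therefore weakly compact. So $\Gamma_c(K)$ is closed, and it lies in the compact set $[0,C]\cdot\overline{\rm co}\,R$.

**2. A general bound for the number of exceptional observations.** Let $\xi_1,\dots,\xi_n$ be i.i.d. random elements of a measurable space. Let $\mathcal G$ be a finite class of Bochner integrable functions on that space, let $m>0$, and put

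$$\rho(g,g'):=m^{-1}nE\|g(\xi_1)-g'(\xi_1)\|.$$

The next theorem uses covering numbers for this one pseudometric only. As in the bracketing argument of Ossiander (1987), each observation is assigned to the first large link of a chain. The point is that the levels of these links must grow geometrically.

THEOREM 2.1. *Given $0<\beta<\alpha\le1$ and $\epsilon,D>0$, there exists $\delta=\delta(\alpha,\beta,\epsilon,D)>0$ with the following property. Suppose that:*

*(i) $\mathcal G$ has at most $N$ elements, where $N\ge3$.*

*(ii) The $\rho$-diameter of $\mathcal G$ is at most $\delta$.*

*(iii) For each $0<x\le1$, $\mathcal G$ contains an $x$-net with at most $x^{-1/\alpha}$ elements.*

*Then, for each $g_0\in\mathcal G$,*

$$\Pr\Big\{\max_{g\in\mathcal G}\#\{j\le n:\|g(\xi_j)-g_0(\xi_j)\|>\epsilon\}>\epsilon m+1+\kappa(\beta)\log\log N\Big\}\le2e^{-Dm}.$$

PROOF. Let $\sigma:=\beta/\alpha<1$. Take an integer $r_0\ge\max(1/\epsilon,1/\sigma)$ so large that

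$$z:=\sum_{r>r_0}r^2e^{1-(1-\sigma)r}\quad\text{satisfies}\quad ez/\epsilon\le\min(1/2,e^{-D/\epsilon}).$$

Let $\delta:=e^{-r_0}$ and $\mathcal G_{r_0}:=\{g_0\}$. For $r>r_0$, let $\mathcal G_r\subset\mathcal G$ be an $e^{-r}$-net of least cardinality. Then

$$\log\#\mathcal G_r\le\min(r/\alpha,\log N).\tag{2.1}$$

Choose $r_*>r_0$ such that $e^{-r_*}$ is smaller than every nonzero distance in $\mathcal G$. Fix nearest point maps $p_r:\mathcal G\to\mathcal G_r$, and define

$$\pi_{r_*}g:=p_{r_*}g,\qquad\pi_{r-1}g:=p_{r-1}\pi_rg\quad(r_0<r\le r_*).$$

Then $\pi_{r_*}g(\xi_j)=g(\xi_j)$ a.s., $\pi_{r_0}g=g_0$, and $\pi_rg$ determines $\pi_sg$ for all $s\le r$. Let

$$A_r(g):=\{\|\pi_rg-\pi_{r-1}g\|>r^{-2}\}.$$

By the Markov inequality,

$$\Pr\{\xi_1\in A_r(g)\}\le n^{-1}mr^2e^{1-r}.\tag{2.2}$$

Call a tuple $(r_1,\dots,r_l)$ of integers in $(r_0,r_*]$ *heavy* if

$$\log\#\mathcal G_{\max_i r_i}<\sigma(r_1+\dots+r_l).$$

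Let $\mathcal B$ be the event that there exist $l\ge\epsilon m$, indices $j_1<\dots<j_l$, a heavy tuple and $g\in\mathcal G$ such that $\xi_{j_i}\in A_{r_i}(g)$ for all $i\le l$. For a given tuple, the sets $A_{r_i}(g)$ depend on $g$ only through $\pi_{\max_i r_i}g$. So, by independence and (2.2),

$$\Pr(\mathcal B)\le\sum_{l\ge\epsilon m}\frac{n^l}{l!}\sum_{r_1,\dots,r_l>r_0}\prod_{i=1}^l\big(e^{\sigma r_i}n^{-1}mr_i^2e^{1-r_i}\big)=\sum_{l\ge\epsilon m}\frac{(mz)^l}{l!}\le\sum_{l\ge\epsilon m}(ez/\epsilon)^l\le2e^{-Dm}.$$

Suppose that $\mathcal B$ does not occur. Fix $g$, and let $k$ be the number of $j$ with $\|g(\xi_j)-g_0(\xi_j)\|>\epsilon$. We may assume that $k\ge l_0:=\lceil\epsilon m\rceil$. Since $\sum_{r>r_0}r^{-2}\le\epsilon$, each of these $\xi_j$ lies, a.s., in some $A_r(g)$. Assign to it the least such $r$. Order the resulting levels as $r_1\le\dots\le r_k$, and let $T_l:=r_1+\dots+r_l$.

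For $l_0\le l\le k$, the tuple $(r_1,\dots,r_l)$ is not heavy, because heaviness does not depend on the order. Hence (2.1) gives

$$\sigma T_l\le\min(r_l/\alpha,\log N).$$

In particular $r_l\ge\beta T_l$, that is, $T_{l-1}\le(1-\beta)T_l$. It follows that

$$1\le\sigma T_{l_0}\le(1-\beta)^{k-l_0}\sigma T_k\le(1-\beta)^{k-l_0}\log N.$$

Therefore $k\le l_0+\kappa(\beta)\log\log N$. $\square$

**3. The L.I.L. for a kernel of a given index.** We begin with some standard estimates. If $Z$ is a sum of independent indicators, then

$$\Pr\{Z\ge z\}\le(eE[Z]/z)^z,\qquad z>0.\tag{3.1}$$

An *$\epsilon$-partition for $K$* consists of disjoint Borel sets $E_1,\dots,E_p\subset B$ of positive measure, which cover $B$ up to a null set, and such that each $K(E_q)$ has diameter at most $\epsilon$. Such partitions exist because $R$ is compact. Given one, let

$$\mu_q:=f_0\lambda(E_q),\qquad I(u):=\sum_{q=1}^p\mu_qh(u_q/\mu_q),\quad u\in[0,\infty)^p.$$

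If $u_q=\int_{E_q}\varphi\,dx$, the Jensen inequality gives $I(u)\le H(\varphi)$. There is equality when $\varphi$ is constant on each $E_q$.

LEMMA 3.1. *Let $n'=n'(n)$ satisfy $n'/n\to1$, and let $C_0<\infty$. Uniformly over vectors $k$ of nonnegative integers with $\sum_qk_q\le C_0m_n$,*

$$\Pr\big\{\#\{j\le n':Y_j/b_n\in E_q\}=k_q\text{ for each }q\big\}=\exp\big(-m_n(I(k/m_n)+o(1))\big).$$

PROOF. By (a.2), $\nu_q:=n'\Pr\{Y_1/b_n\in E_q\}=m_n\mu_q(1+o(1))$. Since $m_n^2/n\to0$, the multinomial probability equals

$$(1+o(1))\prod_qe^{-\nu_q}\nu_q^{k_q}/k_q!.$$

By the Stirling formula, the logarithm of the $q$-th factor is $-\nu_qh(k_q/\nu_q)+O(\log(k_q+2))$. The claim follows. $\square$

For the lower bounds we use

$$n_i:=i^{3i},\qquad J_i:=\{j:2n_{i-1}<j\le n_i\}.$$

LEMMA 3.2. *Suppose that $H(\varphi)<a$, and let $u_q:=\int_{E_q}\varphi\,dx$. Let $\mathcal E_i$ be the event that, for each $q$, exactly $\lfloor u_qm_{n_i}\rfloor$ of the points $Y_j/b_{n_i}$, $j\in J_i$, lie in $E_q$. Then:*

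*(a) $\Pr(\mathcal E_i)\ge1/i$ for $i$ large.*

*(b) With probability one, for $i$ large, $Y_j/b_{n_i}\notin B$ for all $j\le2n_{i-1}$.*

PROOF. We have $m_{n_i}\sim a^{-1}\log i$ and $n_{i-1}/n_i\le i^{-3}$. Lemma 3.1 gives $\Pr(\mathcal E_i)=i^{-I(u)/a+o(1)}$, and $I(u)<a$. This proves (a). The property in (b) fails at stage $i$ with probability at most $Ci^{-3}\log i$, which is summable. $\square$

THEOREM 3.3. *Assume (a.1) and (a.2). Let $0\le\alpha\le1$ and $K\in\mathcal K_\alpha$. Then, with probability one, $\{V_n(K)\}$ is relatively compact, and its limit set contains $\Gamma_0(K)$ and is contained in $\Gamma_{a\kappa(\alpha)}(K)$.*

PROOF. Fix $0<\epsilon<1$ and an $\epsilon$-partition for $K$.

Let $H(\varphi)<a$. The events $\mathcal E_i$ are independent, so infinitely many of them occur a.s. Along those $i$, Lemma 3.2(b) gives

$$\Big\|V_{n_i}(K)-\int_BK\varphi\,dx\Big\|\le\epsilon\int_B\varphi\,dx+o(1).$$

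As $\epsilon$ is arbitrary, $\int_BK\varphi\,dx$ is a.s. a limit point. These points are dense in $\Gamma_0(K)$, because $H$ is convex and $H(f_0)=0$. Taking a countable dense set of them proves the first inclusion.

We turn to the second inclusion. Let $\gamma>1$ be close to one, and let $\tau:=2\log\gamma\le1/4$. For the $i$-th block, write

$$N:=\lfloor\gamma^i\rfloor,\quad N':=\lfloor\gamma^{i+1}\rfloor,\quad m:=m_N,\quad W_j:=Y_j/b_N,\quad t_n:=\log(b_N/b_n).$$

Then $Y_j/b_n=e^{t_n}W_j$. By (a.1), $m_n/m\to1$ uniformly for $N\le n\le N'$, and $|t_n|\le\tau$ in this range when $i$ is large. Also $m\sim a^{-1}\log i$, so $e^{-a'm}$ is summable in $i$ for each $a'>a$.

Call an index $j\le N'$ *marginal* if $W_j\in e^\tau B\setminus e^{-\tau}B$, or if $j>N$ and $W_j\in e^\tau B$. We claim that, for $\gamma$ close enough to one, the following hold a.s. for all large $i$:

(A) The numbers $u_q:=m^{-1}\#\{j\le N:W_j\in E_q\}$ satisfy $\sum_qu_q\le C_0$ and $I(u)\le a+\epsilon$, where $C_0$ does not depend on $\epsilon$.

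(B) There are at most $\epsilon m$ marginal indices.

(C) For each $N\le n\le N'$, at most $(a\kappa(\alpha)+2\epsilon)m$ indices $j\le N$ satisfy

$$\|K(e^{t_n}W_j)-K(W_j)\|>\epsilon.\tag{3.2}$$

The first part of (A) follows from (3.1) and the Borel–Cantelli lemma. The second follows from Lemma 3.1, since there are only $e^{o(m)}$ vectors of counts to consider. The expected number of marginal indices is at most $C\tau m$, so (3.1) gives (B) when $\tau$ is small.

Statement (C) is void if $\alpha=0$. Otherwise, choose $0<\beta<\alpha'<\alpha$ with $a\kappa(\beta)<a\kappa(\alpha)+\epsilon$. We apply Theorem 2.1, with exponents $\beta,\alpha'$ and $D=2a$, to the sample $W_1,\dots,W_N$ and to

$$\mathcal G:=\{K(e^{t_n}\cdot):N\le n\le N'\},\qquad g_0:=K.\tag{3.3}$$

This class has at most $N$ elements. For $i$ large, $W_1$ has a density bounded by $2f_0b_N^d$ on $eB$. Moreover $\omega_K(\delta)=o(\delta^{\alpha'})$. So, if $\tau$ is small and $|s|,|t|\le\tau$,

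$$\rho(K(e^s\cdot),K(e^t\cdot))\le2f_0e^d\omega_K(|s-t|)\le|s-t|^{\alpha'}.$$

Hence the diameter of $\mathcal G$ is at most $(2\tau)^{\alpha'}$. For $0<x\le1$, $\mathcal G$ contains an $x$-net with at most $\lceil2\tau x^{-1/\alpha'}\rceil\le x^{-1/\alpha'}$ elements. Thus Theorem 2.1 applies when $\tau$ is small. Since $\log\log N\sim am$, it gives (C).

Now assume (A)–(C), and fix $N\le n\le N'$. Let $\mathcal D$ be the set of non-marginal $j\le N$ which satisfy (3.2). For $j\in\mathcal D$, both $W_j$ and $e^{t_n}W_j$ lie in $B$. So the average $y$ of $K(e^{t_n}W_j)$ over $\mathcal D$ belongs to $\overline{\rm co}\,R$. If $\mathcal D$ is empty, take any $y\in R$. On $E_q$, define

$$\varphi:=\frac{u_q}{\lambda(E_q)},\qquad\psi:=\frac{\#\{j\in\mathcal D:W_j\in E_q\}}{m\lambda(E_q)}.$$

A non-marginal index $j\le n$ outside $\mathcal D$ falls in one of two cases. Either $W_j\notin e^\tau B$, and it contributes zero to $V_n(K)$. Or $j\le N$, $W_j$ lies in some $E_q$, and $K(e^{t_n}W_j)$ is within $2\epsilon$ of the mean of $K$ over $E_q$. By (A) and (B),

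$$\Big\|V_n(K)-\int_BK(\varphi-\psi)\,dx-y\int_B\psi\,dx\Big\|\le C\epsilon+o(1),$$

with $C$ independent of $\epsilon$. Here $0\le\psi\le\varphi$, $H(\varphi)\le a+\epsilon$ and $\int_B\psi\,dx\le a\kappa(\alpha)+2\epsilon$.

Let $\sigma:=a/(a+\epsilon)$. Replace $\varphi$ by $\sigma\varphi+(1-\sigma)f_0$. Replace $\psi$ by $\sigma'\psi$, where $\sigma'$ is the largest number in $[0,\sigma]$ with $\sigma'\int_B\psi\,dx\le a\kappa(\alpha)$. The new pair is admissible in (1.4) with $c=a\kappa(\alpha)$, and it differs from the old one by at most $C\epsilon$ in $L_1$. Letting $\epsilon\to0$ along a sequence, we get that the distance from $V_n(K)$ to the compact set $\Gamma_{a\kappa(\alpha)}(K)$ tends to zero a.s. $\square$

COROLLARY 3.4. *Under (a.1) and (a.2), if $K$ is a kernel of index one, then the limit set of $\{V_n(K)\}$ is $\Gamma_0(K)$ a.s.*

**4. Kernels with the largest limit set.** We now show that the upper bound in Theorem 3.3 is attained. We move many points at once into a small set by giving each point its own range of scales. This device is known in additive combinatorics. See the proof of Theorem 2.1 in Alon, Bukh and Sudakov (2009), where each point is given a block of binary digits.

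THEOREM 4.1. *Let $0\le\alpha<1$, $K\in\mathcal K_\alpha$ and $\epsilon_0>0$. There exists a kernel $K^*\in\mathcal K_\alpha$ such that:*

*(a) $\lambda\{K^*\ne K\}\le\epsilon_0$, and $K^*$ is radial if $K$ is.*

*(b) $\omega_{K^*}(\delta)\le\omega_K(\delta)+C\delta^\alpha$ for $0<\delta\le1$, where $C$ does not depend on $\epsilon_0$.*

*(c) For every distribution and every sequence of windows satisfying (a.1)–(a.3), the limit set of $\{V_n(K^*)\}$ is $\Gamma_{a\kappa(\alpha)}(K^*)$ a.s.*

PROOF. If $\alpha>0$, let $\delta_l:=\exp(-(1-\alpha)^{-l})$. If $\alpha=0$, let $\delta_l:=\exp(-l^2)$. In both cases $\eta_l:=\delta_{l+1}/\delta_l$ is decreasing and summable. Take $l_0$ large, with $\eta_{l_0}\le1/6$, and let

$$U_l:=\{s\in\mathbb R:\operatorname{dist}(s,\delta_l\mathbb Z)\le3\delta_{l+1}\},\qquad l\ge l_0.$$

The set $U_l$ has period $\delta_l$ and density $6\eta_l$.

Choose $y_1,y_2,\dots\in R$ so that every point of $\overline{\rm co}\,R$ is a limit point of the means $k^{-1}\sum_{l\le k}y_l$. To do so, list the rational convex combinations of a countable dense subset of $R$, each infinitely often. Then concatenate periodic blocks with these means and with rapidly increasing lengths.

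Suppose that $x\in B\setminus\{0\}$ and that $\log|x|$ belongs to at least one, but only finitely many, of the sets $U_l$. In this case let $K^*(x):=y_l$, where $l$ is the largest index with $\log|x|\in U_l$. In all other cases let $K^*(x):=K(x)$.

We will use the following observation. Let $U\subset\mathbb R$ be periodic with period $P$ and density $\eta$, and let $Q$ be an interval with length in $[P,1]$. Then $\lambda(Q\cap U)\le2\eta\lambda(Q)$. In polar coordinates, this gives

$$\lambda\{x:\log|x|\in Q\cap U\}\le2e^d\eta\,\lambda\{x:\log|x|\in Q\}.\tag{4.1}$$

Summing over unit intervals, we get $\lambda\{x\in B:\log|x|\in U\}\le C\eta$. So $\lambda\{K^*\ne K\}\le C\sum_{l\ge l_0}\eta_l$, and (a) holds for $l_0$ large.

Next we prove (b). Suppose that $x$ and $e^tx$ both lie in $B$, and that $\log|x|$ and $\log|x|+t$ belong to the same sets $U_l$. Then

$$\|K^*(e^tx)-K^*(x)\|\le\|K(e^tx)-K(x)\|.$$

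The set $U_l\triangle(U_l-t)$ has density at most $12\min(|t|,\delta_{l+1})/\delta_l$. Hence

$$\omega_{K^*}(\delta)\le\omega_K(\delta)+C\delta+C\sum_{l\ge l_0}\frac{\min(\delta,\delta_{l+1})}{\delta_l}.\tag{4.2}$$

The series is at most $\sum_l\eta_l$, which settles the case $\alpha=0$. If $\alpha>0$, then $\delta_l=\delta_{l+1}^{1-\alpha}$, so the terms of the series are $\min(\delta\delta_{l+1}^{\alpha-1},\delta_{l+1}^\alpha)$. Split it according to whether $\delta_{l+1}\le\delta$. Since $\eta_l\le1/6$, each part is dominated by a geometric series with largest term $\delta^\alpha$. This proves (b), and hence $K^*\in\mathcal K_\alpha$.

We now prove (c). By Theorem 3.3 and density, it suffices to show that

$$w:=\int_BK^*(\varphi-\psi)\,dx+vy$$

is a.s. a limit point whenever

$$H(\varphi)<a,\qquad0\le\psi\le\varphi,\qquad0<v:=\int_B\psi\,dx<a\kappa(\alpha),\qquad y\in\overline{\rm co}\,R.$$

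Fix $\epsilon>0$ and an $\epsilon$-partition for $K^*$. Let $u_q$ and $\mathcal E_i$ be as in Lemma 3.2, and let $v_q:=\int_{E_q}\psi\,dx\le u_q$. At stage $i$, write

$$N:=n_i,\qquad m:=m_N,\qquad W_j:=Y_j/b_N,\qquad t_n:=\log(b_N/b_n),$$

$$l_1:=\lfloor m^{1/2}\rfloor,\qquad l_2:=l_1+\sum_q\lfloor v_qm\rfloor.$$

Then $l_1\to\infty$ and $l_2\sim(v/a)\log\log N$. If $\alpha>0$,

$$\log(1/\delta_{l_2})=(\log N)^{v/(a\kappa(\alpha))+o(1)}=o(\log N).$$

If $\alpha=0$, then $\log(1/\delta_{l_2})=l_2^2=o(\log N)$ as well. So (a.3) implies that, for $i$ large,

$$\sup_{n\ge N}|t_{n+1}-t_n|\le\delta_{l_2}.\tag{4.3}$$

*Choice of the sample size.* Suppose that $\mathcal E_i$ occurs. For each $q$, select the first $\lfloor v_qm\rfloor$ indices $j\in J_i$ with $W_j\in E_q$. Denote the selected points, in the order of their indices, by $Z_l$, $l_1\le l<l_2$. Let $s_l$ be $\log|Z_l|$ rounded down to a multiple of $\delta_{l+1}$. Put $\tau_{l_1}:=0$, and define $\tau_{l+1}$ recursively by

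$$\tau_{l+1}\in[\tau_l,\tau_l+\delta_l),\qquad s_l+\tau_{l+1}\in\delta_l\mathbb Z.$$

Let $n^*$ be the first $n\ge N$ with $t_n\ge\tau_{l_2}$, and let $t^*:=t_{n^*}$. Both are functions of the rounded values $s_l$ only. By (4.3),

$$0\le t^*-\tau_l\le\sum_{r=l}^{l_2}\delta_r\le2\delta_l,\qquad l_1\le l\le l_2.$$

Using this at $l_1$ and at $l+1$, we get $0\le t^*\le2\delta_{l_1}$ and

$$\log|Z_l|+t^*\in U_l,\qquad l_1\le l<l_2.\tag{4.4}$$

Also $n^*\le\bar n$, where $\bar n$ is the first $n\ge N$ with $t_n\ge2\delta_{l_1}$. By (a.1), $t_{\lfloor\gamma N\rfloor}\to d^{-1}\log\gamma>0$ for each $\gamma>1$. Hence $\bar n/N\to1$.

*The estimator at time $n^*$.* Let $J_i'$ be the set of unselected indices in $J_i$, and let

$$\Delta_i:=\sum_{2n_{i-1}<j\le n^*}K^*(e^{t^*}W_j)-\sum_{j\in J_i'}K^*(W_j)-\sum_{l_1\le l<l_2}y_l.$$

Condition on which of the sets $E_1,\dots,E_p,B^c$ contains each $W_j$, $j\in J_i$. This determines $\mathcal E_i$ and the selected indices. The points remain independent. Those conditioned to lie in some $E_q$ have densities bounded by a constant which depends only on the partition. We claim that, uniformly on $\mathcal E_i$, the conditional mean of $\|\Delta_i\|$ is $o(m)$. There are three kinds of terms.

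First, let $j\in J_i'$. If $W_j\notin B$, then $e^{t^*}W_j\notin B$, and the index contributes nothing. There are $O(m)$ other indices in $J_i'$. For each of them $W_j$ is independent of $t^*$, so the mean of $\|K^*(e^{t^*}W_j)-K^*(W_j)\|$ is at most $C\omega_{K^*}(2\delta_{l_1})=o(1)$.

Second, the points with $j>N$ are independent of $n^*$. Their total contribution has mean norm at most $C(\bar n-N)b_N^d=o(m)$.

Third, consider a selected point. By (4.4), $K^*(e^{t^*}Z_l)=y_l$, unless $e^{t^*}Z_l\notin B$ or $\log|Z_l|+t^*\in U_r$ for some $r>l$. The first exception has probability at most $C\delta_{l_1}$. For the second, fix all the other selected points. As a function of $Z_l$, $t^*$ is then constant on each shell

$$\{x:k\delta_{l+1}\le\log|x|<(k+1)\delta_{l+1}\},\qquad k\in\mathbb Z.$$

For $r>l$, the period of $U_r-t^*$ is at most $\delta_{l+1}$, so (4.1) applies on each shell. Summing over the shells which meet $B$, we see that the second exception has probability at most $C\sum_{r>l}\eta_r$. Both bounds tend to zero uniformly in $l\ge l_1$, and there are $O(m)$ selected points. The claim follows.

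By the Markov inequality and Lemma 3.2(a), the events $\mathcal E_i':=\mathcal E_i\cap\{\|\Delta_i\|\le\epsilon m\}$ satisfy

$$\Pr(\mathcal E_i')\ge\frac1{2i}\qquad\text{for }i\text{ large}.\tag{4.5}$$

For $i$ large, $\mathcal E_i'$ depends only on the $Y_j$ with $2n_{i-1}<j\le2n_i$. So these events are independent.

*Choice of the stages.* There are infinitely many $k$ such that $\|k^{-1}\sum_{l\le k}y_l-y\|\le\epsilon$. Let $\mathcal I$ be the set of integers which lie in $[e^{ak/v},2e^{ak/v}]$ for one of these $k$. Then $\sum_{i\in\mathcal I}1/i=\infty$. For $i$ in such an interval we have $l_2\sim vm\sim k$ and $l_1=o(m)$. Therefore

$$\Big\|m^{-1}\sum_{l_1\le l<l_2}y_l-vy\Big\|\le v\epsilon+o(1),\qquad i\in\mathcal I.\tag{4.6}$$

On $\mathcal E_i$, the set $E_q$ contains $(u_q-v_q)m+O(1)$ unselected points. So

$$\Big\|m^{-1}\sum_{j\in J_i'}K^*(W_j)-\int_BK^*(\varphi-\psi)\,dx\Big\|\le\epsilon\int_B\varphi\,dx+o(1).\tag{4.7}$$

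By (4.5) and the Borel–Cantelli lemma, $\mathcal E_i'$ occurs for infinitely many $i\in\mathcal I$ a.s. By Lemma 3.2(b) and $t^*\ge0$, the indices $j\le2n_{i-1}$ eventually contribute nothing to $V_{n^*}(K^*)$. Finally, $m_{n^*}/m\to1$. From (4.6) and (4.7),

$$\liminf_{n\to\infty}\|V_n(K^*)-w\|\le\epsilon\Big(1+v+\int_B\varphi\,dx\Big)\quad\text{a.s.}$$

Since $\epsilon$ is arbitrary, (c) follows. $\square$

For an indicator kernel the limit set is explicit. Given $A\subset B$ of positive measure, let $\mu:=f_0\lambda(A)$. Then

$$\Gamma_0(I_A)=[u_-,u_+]:=\{u\ge0:\mu h(u/\mu)\le a\}.$$

COROLLARY 4.2. *For each $0<\alpha<1$, there is a radial Borel set $A\subset B$, with $0<\lambda(A)<\lambda(B)$ and $\omega_{I_A}(\delta)=O(\delta^\alpha)$, which has the following property. Under (a.1)–(a.3), $\limsup_nV_n(I_A)>u_+$ a.s. If also $a\kappa(\alpha)\le f_0\lambda(B\setminus A)$, then the limit set of $\{V_n(I_A)\}$ is a.s.*

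$$\Big[\Big(u_--\frac a{\log(1/(1-\alpha))}\Big)^+,\ u_++\frac a{\log(1/(1-\alpha))}\Big].$$

PROOF. Apply Theorem 4.1, with $R=\{0,1\}$ and $\epsilon_0=\lambda(B)/4$, to the indicator of the centered ball of volume $\lambda(B)/2$. Then $K^*=I_A$ for a radial set $A$. Let $c:=a\kappa(\alpha)$. The set $\Gamma_c(I_A)$ is connected, and it is contained in $[(u_--c)^+,u_++c]$.

Take $\varphi$ equal to $u_-/\lambda(A)$ on $A$ and to $f_0$ on $B\setminus A$, with $\psi$ carried by $A$ and $y=0$. This gives the point $(u_--c)^+$. Take instead $\varphi=u_+/\lambda(A)$ on $A$, with $\psi$ carried by $B\setminus A$ and $y=1$. This gives the point $u_++\min(c,f_0\lambda(B\setminus A))$. $\square$

Next we show that the behavior in Theorem 4.1 is typical. Identify kernels which agree a.e. Give $\mathcal K_\alpha$ the topology of the $L_1$ norm together with the seminorms

$$\sup_{0<\delta\le1}\delta^{-\beta}\omega_K(\delta),\qquad0<\beta<\alpha.$$

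Since $R$ is closed, this space is completely metrizable.

THEOREM 4.3. *Let $0\le\alpha<1$. Fix a distribution and a sequence of windows satisfying (a.1)–(a.3). The kernels $K\in\mathcal K_\alpha$ for which the limit set of $\{V_n(K)\}$ is a.s. $\Gamma_{a\kappa(\alpha)}(K)$ form a dense $G_\delta$ subset of $\mathcal K_\alpha$.*

PROOF. In Theorem 4.1, $K^*\to K$ in $L_1$ as $\epsilon_0\to0$. For $0<\beta<\beta'<\alpha$, parts (a) and (b) of that theorem give

$$\omega_{K^*-K}(\delta)\le C\min(\epsilon_0,\delta^{\beta'})\le C\epsilon_0^{1-\beta/\beta'}\delta^\beta.$$

So $K^*\to K$ in $\mathcal K_\alpha$, and the set in question is dense.

Let $c:=a\kappa(\alpha)$. Take $i_0$ such that $f$ exists and is bounded on $x_0-b_nB$ for all $n\ge i_0$. For $N\ge i\ge i_0$, put

$$D_{i,N}(K):=E\Big[1\wedge\sup_{w\in\Gamma_c(K)}\min_{i\le n\le N}\|V_n(K)-w\|\Big].$$

For $n\ge i_0$, we have $E\|V_n(K)-V_n(K')\|\le C\|K-K'\|_1$. The functions $\varphi$ with $H(\varphi)\le a$ are uniformly integrable, and the kernels are uniformly bounded. So $K\mapsto\Gamma_c(K)$ is continuous from $L_1$ to the Hausdorff metric. Hence $D_{i,N}$ is continuous.

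By compactness, the limit set contains $\Gamma_c(K)$ a.s. if and only if $\inf_ND_{i,N}(K)=0$ for every $i\ge i_0$. This is a $G_\delta$ condition. Theorem 3.3 gives the reverse inclusion. $\square$

REMARKS 4.4. (i) Condition (1.3) is not necessary for the limit set (1.2). Define the sets $U_l$ with $\delta_l:=\exp(-e^{l^2})$, and let

$$F:=\Big\{x\in B\setminus\{0\}:\log|x|\notin\bigcup_{l\ge l_0}U_l\Big\}.$$

For $l_0$ large, $\lambda(F)>0$. For each $\alpha<1$ we have $\delta_l\ge\delta_{l+1}^{1-\alpha}$ eventually. So the estimate leading to (4.2) shows that $I_F$ has index one, and Corollary 3.4 applies.

On the other hand, $\bigcup_lU_l$ has dense interior. So any finite set of points can be moved off $F$ by one expansion arbitrarily close to the identity. The expectation in (1.3) is therefore at least $E[V_n(I_F)]$, which tends to $f_0\lambda(F)>0$. Continuous kernels satisfy (1.3) whatever their index, so Corollary 3.4 complements the criterion of Arcones (1997) without containing it.

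(ii) Condition (a.3) cannot be dropped, and the limit set is not determined by the asymptotic size of the windows. Let $0<\alpha<1$ and $0<\zeta<1$. For $2^i\le n<2^{i+1}$, let $\log b_n$ be

$$d^{-1}\log\big((an)^{-1}\log\log n\big)$$

rounded down to a multiple of $\exp(-i^\zeta)$. Then (a.1) holds.

The class (3.3) now has at most $\exp(C(\log N)^\zeta)$ elements, so (C) holds with $\zeta a\kappa(\alpha)$ in place of $a\kappa(\alpha)$. The left side of (4.3) is at most $\exp(-C^{-1}(\log N)^\zeta)$, so (4.3) holds whenever $v<\zeta a\kappa(\alpha)$. The rest of both proofs is unchanged. Hence the limit set of $\{V_n(K^*)\}$ is $\Gamma_{\zeta a\kappa(\alpha)}(K^*)$ a.s. For the kernel in Corollary 4.2, asymptotically equivalent sequences of windows thus produce a continuum of different limit sets.
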